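# A NOTE ON THE EXPONENTIAL COMPLEXITY OF FITTING PYRAMIDS

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the time needed to find a pyramid, or equivalently a Robinson dissimilarity, that is closest in total absolute error to a given dissimilarity on $n$ objects. Assuming the Exponential Time Hypothesis, the optimal running time is $2^{\Theta(n\log n)}$ in general and $2^{\Theta(n\log\log n)}$ for pyramids of height two. Under the same hypothesis, every fixed height greater than two requires time $2^{\Omega(n\sqrt{\log n})}$.

## I. INTRODUCTION

Let $d$ be a dissimilarity on a set $X$ of $n$ objects. A hierarchy summarizes $d$ by clusters that are nested or disjoint. A pyramid [9] allows clusters to overlap, provided that they are all intervals of one linear order. Hierarchies correspond to ultrametrics, and pyramids to Robinson dissimilarities.

Křivánek [14] proved that fitting a pyramid in total absolute error is NP-complete, and that it remains so for every fixed height $i\ge2$. Related hardness results appear in [1, 3], and an approximation algorithm for the maximum error in [4]. Fitting a hierarchy is NP-hard too [15], so NP-hardness does not distinguish any of these problems.

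A best hierarchy can be found in time $2^{O(n)}$ by dynamic programming over subsets. Many criteria for ordering a dissimilarity matrix can be optimized in the same way [11], or by branch and bound [2]. For a best pyramid the obvious method tries all $n!$ orders. The reduction in [14] starts from Hamiltonian path, so it cannot exclude a $2^{O(n)}$ algorithm. We know of no earlier result that does.

In this note we obtain the following bounds. The lower bounds assume the Exponential Time Hypothesis (ETH), and they hold even when the values of $d$ are integers polynomially bounded in $n$.

| Height | Lower bound | Upper bound |
|---|---|---|
| $2$ | $2^{\Omega(n\log\log n)}$ | $2^{O(n\log\log n)}$ |
| fixed $i\ge3$ | $2^{\Omega(n\sqrt{\log n})}$ | $2^{O(n\log n)}$ |
| unrestricted | $2^{\Omega(n\log n)}$ | $2^{O(n\log n)}$ |

The last two upper bounds come from enumeration. Thus, under ETH, enumeration is optimal for the unrestricted problem up to the constant in the exponent, and height three is strictly harder than height two.

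The closest earlier results are the $2^{\Omega(n\log n)}$ bounds for permutation constraints of arity four [13] and for subgraph isomorphism and quadratic assignment [5]. In those problems the input prescribes the constraints or the target pattern, whereas here the fitted dissimilarity is free. From [5] we borrow the ideas of grouping vertices and of guessing how often each value is used. The use of Hamiltonian paths in graphs without short cycles comes from [14]. Our algorithm orders points by their fractional parts, an idea used for bandwidth in [6].

We end with two open questions.

## II. BACKGROUND

A *dissimilarity* assigns a positive integer to each unordered pair of distinct objects. Graphs are identified with their edge sets. We write $[P]$ for the truth value, 0 or 1, of a statement $P$. Logarithms are binary unless indicated, and running times omit factors polynomial in the input length.

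Fix a linear order $<$ on $X$. The pair $x'y'$ is *nested* in $xy$ if $x\le x'<y'\le y$. A graph is *closed* for $<$ if it contains every pair nested in one of its edges. A dissimilarity $r$ is *Robinson* if there is an order, called *compatible*, for which all the graphs $\{e:r(e)\le\theta\}$ are closed. Its *height* is the number of its values. The dissimilarities induced by pyramids are exactly the Robinson ones [9], so the problems of [14] take the following form.

**Problem $\pi$.** *Instance:* A dissimilarity $d$ on $X$ and an integer $K$.
*Question:* Does some Robinson dissimilarity $r$ satisfy $\sum_e|d(e)-r(e)|\le K$?

**Problem $\pi_i$.** The same, with $r$ required to have height at most $i$.

The optimal solutions of our hard instances of $\pi_i$ have height exactly $i$.

Some optimal $r$ takes only values of $d$. Indeed, any other value can be moved, without increasing the error, until it meets a value of $d$ or another value of $r$. An order has at most $4^n$ closed graphs, since these are monotone staircases in the matrix of pairs. Hence, for fixed $i$, enumeration solves $\pi_i$ in time $2^{O(n\log n)}$. For $\pi$ it suffices to solve one linear program per order.

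ETH [12] asserts that, for some $c>0$, 3-satisfiability with $N$ variables cannot be solved in time $2^{cN}$. We use two known facts.

**Fact A** ([5, Lemma 1]). Under ETH there is $c_0>0$ such that 3-colourability of $N$-vertex graphs of maximum degree four cannot be decided in time $2^{c_0N}$.

**Fact B** ([16, 7, 8]). A graph is closed for some order if and only if it is a unit interval graph. If it is connected and its closed neighbourhoods are pairwise distinct, that order is unique up to reversal.

In all reductions $N$ is assumed to be sufficiently large.

## III. RESULTS

We begin with unrestricted height. Let $\delta(G,<)$ be the minimum of $|G\triangle H|$ over the graphs $H$ closed for $<$. The first lemma is the usual threshold decomposition of absolute error.

**Lemma 1.** *Let $G_1\subseteq\dots\subseteq G_J$ be graphs on $X$ with positive integer weights $w_t$, and put $d(e)=1+\sum_tw_t[e\notin G_t]$. The least error of a Robinson dissimilarity compatible with $<$ is $\sum_tw_t\,\delta(G_t,<)$.*

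*Proof.* The error of $r$ equals $\int|\{d\le\theta\}\triangle\{r\le\theta\}|\,d\theta$, and $\{d\le\theta\}=G_t$ on an interval of length $w_t$. This gives the lower bound. For the upper bound, choose a nearest closed graph $H_t$ for each $G_t$, put $r(e)=1+\sum_tw_t[e\notin H_t]$, and use the triangle inequality. □

**Lemma 2.** *Let $G$ be a graph on $X$ without cycles of length three or four. Then $\delta(G,<)\ge|G|-n+1$, with equality if and only if $<$ lists a Hamiltonian path of $G$.*

*Proof.* Let $H$ be closed. Let $a_x$ and $b_x$ count the earlier and the later neighbours of $x$ in $G\cap H$. Two such neighbours on the same side of $x$ form a pair of $H\setminus G$. No pair arises twice, as $G$ has no 4-cycle. Therefore
$$|G|-|G\triangle H|=|G\cap H|-|H\setminus G|\le\sum_x\Big(a_x-\binom{a_x}2\Big)-\sum_x\binom{b_x}2\le n-1.$$
Equality forces $b_x\le1$ for all $x$, and $a_x\ge1$ for all $x$ but the first. By induction along the order, every object but the first is then adjacent to its predecessor. Conversely, a Hamiltonian path is closed for its own order and attains the bound. □

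The reduction passes through an assignment problem.

**Problem $\alpha$.** *Instance:*

- Disjoint *blocks* $S_1,\dots,S_b$ of *slots*, and disjoint sets $T_1,\dots,T_b$ of *tokens*, with $|T_j|=|S_j|$.
- A list $\Lambda(p)\subseteq T_j$ for each $p\in S_j$. The lists of two slots share at most one token.
- *Constraints*, each consisting of two slots from different blocks and a set of token pairs forbidden for them. At most one constraint joins any two blocks.

*Question:* Is there a bijection $\tau$ from slots to tokens that respects all lists and constraints?

**Lemma 3.** *Let $G$ have $N$ vertices and maximum degree four. In time $2^{O(N/\log N)}$ one can produce instances of $\alpha$, each with $O(N/\log N)$ slots, such that $G$ is 3-colourable if and only if one of them is solvable.*

*Proof.* Put $k=\lfloor\frac18\log_3N\rfloor$ and $q=3^k$. Split the vertices into $m=\lceil N/k\rceil$ sets of size at most $k$. These are the slots. Represent the proper colourings of each slot by distinct elements of $\mathbb F_q$. Call two slots adjacent if an edge of $G$ joins them. This graph on slots has degree at most $\Delta=4k$.

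Distribute the slots greedily among $b=\lceil m/q^2\rceil+2q^2\Delta^2$ blocks of capacity $q^2$. When placing $p$, avoid:

- full blocks;
- blocks containing a slot within distance two of $p$;
- blocks already joined to a block that contains a neighbour of $p$.

At most $m/q^2+\Delta^2+q^2\Delta^2<b$ blocks are excluded. In the end there is no adjacency inside a block and at most one between two blocks. Also $bq^2=O(m)$.

Within each block, give the slots distinct lines $y=\xi_px+\eta_p$ of $\mathbb F_q^2$. For each block $S_j$, try all choices of:

- coefficients $c_1,c_2,c_3\in\mathbb F_q$, which define shifts $h(p)=c_1\xi_p+c_2\eta_p+c_3$;
- integer ranks $t(p)\ge0$ with $\sum_{p\in S_j}t(p)\le q^2$;
- integer multiplicities $\mu(z)\ge0$ for $z\in\mathbb F_q^2$, with sum $|S_j|$.

Altogether there are at most $(q^316^{q^2})^b=2^{O(m)}$ choices.

Let $z_p(\sigma)$ be the point with abscissa $\sigma+h(p)$ on the line of $p$. The tokens of the block are the pairs $(z,t)$ with $0\le t<\mu(z)$. The list of $p$ consists of the tokens $(z_p(\sigma),t(p))$ for which $\sigma$ represents a proper colouring of $p$. Two lists share at most one token, because two lines share at most one point.

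A token on the list of $p$ determines a colouring of $p$. For adjacent slots, forbid the token pairs that make an edge monochromatic. Every solution now yields a 3-colouring of $G$.

Conversely, let a 3-colouring of $G$ give the values $\sigma_p$. For random $c_1,c_2,c_3$, the shifts in a block are uniform and pairwise independent. Two of the points $z_p(\sigma_p)$ therefore coincide with probability at most $q^{-2}$, and some choice gives fewer than $q^2$ coinciding pairs. Let $\mu(z)$ count the slots with point $z$, and rank these slots $0,1,\dots,\mu(z)-1$. The sum of the ranks is the number of coinciding pairs. This choice is therefore among those tried, and its instance is solvable. □

**Lemma 4.** *An instance of $\alpha$ with $m$ slots can be transformed in polynomial time into an equivalent instance of $\pi$ with $n=O(m)$ objects and $\max d\le2n^4$.*

*Proof.* Discard empty blocks. Between consecutive blocks insert an unconstrained block with one slot and one token, which is on its list. No constraint now joins consecutive blocks. Write $m$ for the new number of slots, and number the slots block by block.

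For each slot $p$ take two paths $L_p,R_p$ with 13 vertices each. Their vertices are called *anchors*. For each token $u$ take a path $P_u=u^-u^0u^+$. Add one more object $z$, so that $n=29m+1$. An order is *standard* if it has the form
$$L_1P_{\tau(1)}R_1\;L_2P_{\tau(2)}R_2\;\cdots\;L_mP_{\tau(m)}R_m\;z$$
for a bijection $\tau$ respecting the lists. We define three kinds of graphs. The first two force a standard order, and the third checks the constraints.

*(a) The graph $G_0$.* It contains the paths above. Join the last vertex of $R_p$ to the first vertex of $L_{p+1}$, or to $z$ when $p=m$. For $u\in\Lambda(p)$, add *list edges* from the last vertex of $L_p$ to $u^-$ and from $u^+$ to the first vertex of $R_p$. Write $A_0=L_1$, $A_m=R_m$, and $A_p=R_pL_{p+1}$ for $0<p<m$.

The list edges form two disjoint copies of a bipartite graph without 4-cycles. A cycle not contained in one copy traverses at least two of the disjoint paths $P_u,A_p$. Thus every cycle has length at least six.

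By Lemma 2, $\delta(G_0,<)\ge K_1:=|G_0|-n+1$, with equality exactly for Hamiltonian paths. Such a path has as its ends the first vertex of $A_0$ and $z$, and it uses both edges at every vertex of degree two. Up to reversal, it therefore starts with $A_0$, alternates between token paths and paths $A_p$, all traversed forwards, and ends with $A_mz$. It is standard if the $A_p$ appear in their natural order.

*(b) The graphs $Y_p$, for $1\le p<m$.* Let $Y_p$ contain all pairs avoiding $z$, and all pairs joining $z$ to $U_p=A_p\cup\dots\cup A_m$. For a Hamiltonian order as in (a), $\delta(Y_p,<)$ is the minimum of $|I\triangle U_p|$ over the final segments $I$ of $X\setminus\{z\}$.

For each $t$ with $p\le t<m$, the segment $I$ either contains the token path following $A_t$ or misses all 26 vertices of $A_t$. Hence $\delta(Y_p,<)\ge3(m-p)$. Equality holds exactly when $A_p,\dots,A_m$ come after all the other anchor paths. Among Hamiltonian orders, therefore,
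$$\sum_p\delta(Y_p,<)\ge K_2:=\sum_p3(m-p),$$
with equality exactly for the standard ones.

*(c) Two graphs for each constraint.* Let $X_j$ be the set of objects belonging to the slots and tokens of block $j$. List the block pairs $(j,l)$, $j<l$, by nondecreasing $l-j$.

Consider a constraint on $p_0\in S_j$ and $p_0'\in S_l$. Let $B$ consist of all pairs inside a block, all pairs between two blocks listed before $(j,l)$, and the edge of $G_0$ at $z$. Put
$$D_2=\{(p,p')\in S_j\times S_l:\ p\ge p_0,\ p'\le p_0'\},\qquad D_1=D_2\setminus\{(p_0,p_0')\}.$$
Define $E_1\subseteq E_2\subseteq X_j\times X_l$ as follows.

- A pair of anchors of slots $p,p'$ belongs to $E_t$ exactly when $(p,p')\in D_t$.
- If $(u,v)\in T_j\times T_l$ is forbidden, put $u^-v^-$ into both $E_1$ and $E_2$.
- If it is not forbidden, put $u^-v^-$ and $u^+v^+$ into $E_2$ only.

No other pairs are included. The two graphs are $B\cup E_1$ and $B\cup E_2$.

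Fix a standard order. The *cell* $(p,p')$ is the product of $L_pP_{\tau(p)}R_p$ and $L_{p'}P_{\tau(p')}R_{p'}$. Let $D_t^*$ be the union of the cells in $D_t$. The graph $B\cup D_t^*$ is closed. We claim that
$$\delta(B\cup E_t,<)=|E_t\triangle D_t^*|.\tag{1}$$

The sets $E_t$ and $D_t^*$ agree on anchor pairs. So it suffices to show that, in each cell, a closed graph $H$ differs from $D_t^*$ on at least as many anchor pairs as other pairs.

Take a cell in $D_t$. It has $29^2-26^2=165$ pairs involving a token vertex. If $H$ omits a pair of two token vertices, it omits all 169 pairs of $L_p\times R_{p'}$, which is enough. Otherwise, omitting a pair in $P_{\tau(p)}\times\{y\}$, with $y$ an anchor, forces the omission of $L_p\times\{y\}$. The same holds with the two factors interchanged and $R_{p'}$ in place of $L_p$. The omitted pairs involving a token vertex then number at most $6/13$ of the omitted anchor pairs.

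For a cell outside $D_t$, apply the same argument to the included pairs, using $R_p$ and $L_{p'}$. This proves (1).

Now add (1) for $t=1,2$. In a cell with tokens $u,v$, the pairs $u^-v^-$ and $u^+v^+$ together contribute 2, with one exception: they contribute 0 if the cell is $(p_0,p_0')$ and $(u,v)$ is not forbidden. The total contribution of the other pairs does not depend on $\tau$. The sum is thus
$$163(|D_1|+|D_2|)+2(|S_j||S_l|-1)+2\,[\tau\text{ violates the constraint}].$$
Let $K_3$ be the total of the constant terms over all constraints.

*(d) The weights.* Our graphs form a chain under inclusion: first $G_0$, then the graphs of (c) in the listed order, then $Y_{m-1},\dots,Y_1$. Give $G_0$ weight $n^4$, each $Y_p$ weight $n^2$, and the others weight 1. Define $d$ as in Lemma 1, so that $\max d\le2n^4$, and put
$$K=n^4K_1+n^2K_2+K_3.$$
Since $K_2,K_3<n^2$, an order of cost at most $K$ must be Hamiltonian by (a), then standard up to reversal by (b), and then free of violations by (c). Conversely, a solution of $\alpha$ gives an order of cost exactly $K$. □

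**Theorem 1.** *Under ETH there is $c>0$ such that $\pi$ cannot be solved in time $2^{cn\log n}$, even when $\max d\le2n^4$.*

*Proof.* By Lemmas 3 and 4, such an algorithm would decide 3-colourability in time $2^{O(N/\log N)+O(cN)}$. For small $c$ this contradicts Fact A. □

We next consider bounded height. The construction above uses many levels, so a different intermediate problem is needed.

**Problem $\beta$.** *Instance:*

- One *zone* $A$, or two zones $A,B$. Each zone has *sites* $0,\dots,M$ and an integer *width* between 1 and $M$. With two zones, a nondecreasing map $\psi$ from the sites of $A$ to those of $B$ is also given.
- A set of $\nu$ *items*. Each item $u$ belongs to a zone and has a nonempty list $\Lambda(u)$ of its sites.
- Integers $c_u(p)$, $c_{uv}$ and $K$.

A *placement* chooses $x_u\in\Lambda(u)$ for each item. Two items in a zone of width $w$ are *near* if $|x_u-x_v|\le w$. Items $u$ of $A$ and $v$ of $B$ are *near* if $x_v\le\psi(x_u)$. We denote nearness by $u\sim v$.

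*Question:* Is there a placement of cost $\sum_uc_u(x_u)+\sum_{uv}c_{uv}[u\sim v]\le K$?

**Lemma 5.** *Fix $i\ge2$. An instance of $\beta$ with fewer than $i$ zones can be transformed in polynomial time into an equivalent instance of $\pi_i$ with $\Theta(\nu+M)$ objects. The values of $d$ are polynomially bounded in $\nu$, $M$ and the largest absolute value of a cost coefficient.*

*Proof.* We first build a set $Y$ in which each pair has one allowed value $t$, or two allowed values $t,t+1$. A pair $e$ of the second kind has a *price* $c(e)$, paid when it takes its lower value. We seek a Robinson dissimilarity with allowed values and least total price.

The set $Y$ consists of the items and some anchors. For a zone of width $w$, put $W=6w+2$ and take anchors $a_g$ for $-2W\le g\le6M+2W$. Let $\langle g\rangle$ be the site nearest to $g/6$, with ties rounded down. The allowed values are as follows.

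- Anchors $a_g,a_h$ of one zone have value 1 if $|g-h|\le W$, and 2 otherwise.
- Anchor $g$ of $A$ and anchor $h$ of $B$ have value 2 if $h\le6\psi(\langle g\rangle)+2$, and 3 otherwise.
- A pair involving an item may have value 1 or 2 within a zone, and 2 or 3 across zones.

Put $\Gamma=\sum_u\max_p|c_u(p)|+\sum_{uv}|c_{uv}|$ and $Q=2\Gamma+1$. For $p\in\Lambda(u)$ define
$$F_u(6p+W)=c_u(p)-Q,\qquad F_u(6p-W-1)=Q,$$
and let $F_u$ vanish at all other integers. The two kinds of arguments differ modulo 6, so this is consistent. A pair of items $uv$ has price $c_{uv}$. An item $u$ and an anchor $a_g$ of its zone have price $F_u(g)-F_u(g-1)$. All other prices are zero.

Given a placement, treat each item $u$ as a copy of $a_{6x_u}$. Order each zone by index, with $A$ before $B$. This gives an allowed Robinson dissimilarity whose price is the cost of the placement minus $2Q\nu$.

Conversely, let $r$ be an allowed Robinson dissimilarity of least price, and fix a compatible order. By Fact B, the anchors of each zone appear monotonically. The anchors at value 1 from an item $u$ thus form an interval of indices $[l,h]$. Their total price is $F_u(h)-F_u(l-1)$, or zero if the interval is empty. This is always at least $-2Q-\max|c_u|$. It is at least $-Q-\max|c_u|$ unless
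$$h=6p+W,\qquad l=6p'-W\qquad\text{for some }p,p'\in\Lambda(u).\tag{2}$$
As $Q>2\Gamma$, minimality forces (2) for every item.

Neither extreme anchor belongs to the interval in (2). Hence $u$ lies between consecutive anchors $a_g,a_{g+1}$. Nesting gives $h\in\{g+W,g+W+1\}$ and $l\in\{g-W,g-W+1\}$. So $p=p'$, and $u$ lies in the *bracket* between $a_{6p-1}$ and $a_{6p+1}$. Put $x_u=p$.

Two items in the same bracket have value 1. Different brackets are disjoint intervals of the order. For brackets of different zones this holds because all values inside a bracket are 1. The four pairs joining the ends of two different brackets have a common value, namely the value that our placement gives to the items inside them. By nesting, $r$ gives these items the same value. The least price therefore equals the least cost of a placement minus $2Q\nu$.

It remains to express prices as errors. Let $y=|Y|$, $P=\sum_e|c(e)|$ and $U=P+1$. Put
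$$d(e)=\begin{cases}2Ut&\text{if only }t\text{ is allowed},\\ 2Ut+U+c(e)&\text{if }t,t+1\text{ are allowed}.\end{cases}$$
Let $\kappa$ be the number of pairs of the second kind. For an allowed $r$, the error of $2Ur$ is a known constant plus twice its price, and it is at most $U\kappa+P<Uy^2$. If $r$ takes values in $\{1,\dots,i\}$ but is not allowed, the error of $2Ur$ is at least $U\kappa-P+2U>U\kappa+P$.

To force the values $2U,4U,\dots,2Ui$, add sets $Z_1,\dots,Z_i$ of $2y$ objects each. Put $d=2Ut$ inside $Z_t$, and $d=2Ui$ between $Z_t$ and all other objects. Every Robinson dissimilarity on $Y$ with values among $2U,\dots,2Ui$ extends with no additional error.

Now take any Robinson dissimilarity of height at most $i$ on the enlarged set. Let $\varepsilon$ be the largest distance from one of the numbers $2Ut$ to its set of values. The new pairs contribute error at least $y^2\varepsilon$. If $\varepsilon\ge U$, the dissimilarity is not optimal. If $\varepsilon<U$, it has exactly one value within $\varepsilon$ of each $2Ut$. Rounding these values preserves the Robinson property and adds at most $\binom y2\varepsilon$ to the error on $Y$. Thus every optimum has $\varepsilon=0$, and the least error is a known constant plus twice the least price. □

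**Lemma 6.** *Let $G$ have $N$ vertices and maximum degree four. In time $2^{O(N/k)}$ one can produce instances of $\beta$, with $\nu+M=\Theta(N/k)$ and polynomially bounded coefficients, such that $G$ is 3-colourable if and only if one of them has answer yes. This can be done*

*(a) with one zone and $k=\Theta(\log\log N)$;*

*(b) with two zones and $k=\Theta(\sqrt{\log N})$.*

*Proof.* Orient the edges of $G$ arbitrarily. Put $s=3^k$ and $L=s^2$, and call the points of an $s\times s$ grid *stations*. We shall split the vertices into *groups* of size at most $g$ and assign each edge to a station. These choices are made at the end of the proof.

Put $C=3^g$. We say that the site $\rho C+\sigma$, where $0\le\sigma<C$, has *row* $\rho$ and *column* $\sigma$. Zone $A$ has width $C$, and we use its rows $1,\dots,4L+1$. The stations receive the rows $4,8,\dots,4L$. For each group, let every column encode an assignment of three colours to its vertices, so that all assignments occur.

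The cost will be a sum of nonnegative penalties, and we ask whether it can be zero. Constant terms are absorbed into $K$.

*Ties.* Suppose that the lists of $u$ and $v$ are single rows, and that $u\sim v$ exactly when their columns satisfy $\sigma_v\le\sigma_u$. The penalty
$$\sigma_u-\sigma_v+C\,(1-[u\sim v])\tag{3}$$
is nonnegative and vanishes exactly when $\sigma_u=\sigma_v$. In particular, we can tie an item in row $\rho$ of $A$ to an item in row $\rho+1$.

With a second zone we can also tie row $\rho$ to row $2\rho$. Put $h=\lfloor\log(4L+1)\rfloor$ and
$$\varphi(\rho)=\ell\,2^h+(\rho-2^\ell)\,2^{h-\ell},\qquad\text{where }\ell=\lfloor\log\rho\rfloor.$$
On the rows in use, $\varphi$ is integer-valued and strictly increasing, and $\varphi(2\rho)=\varphi(\rho)+2^h$. Give $B$ width $2^hC$. Put $\psi(\rho C+\sigma)=\varphi(\rho)C+\sigma$, and extend $\psi$ monotonically to unused sites. Given $u,v$ in rows $\rho,2\rho$ of $A$, add items $u',v'$ in rows $\varphi(\rho),\varphi(2\rho)$ of $B$. Then (3) applies to each of $(u,u')$, $(u',v')$ and $(v,v')$. We may take $M=O(CL\log L)$.

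*Registers.* Each group receives *register* items in some rows of $A$, at most one per row. The list of a register is its whole row. The rows used include $\rho-1$ and $\rho+1$ whenever an edge meeting the group has its station in row $\rho$. The registers of a group are connected by ties. At zero cost they share one column, and so specify a colouring of the group.

*Packets.* For each group and station, split the edges at that station with tail in the group into as few ordered *tail packets* of size at most $k$ as possible. Form *head packets* likewise. A packet and a column determine a *word* in $\{1,2,3\}^k$. It lists the colours of the tails, respectively heads, and is padded with 1's.

Our choices will ensure that each station has at most $\lambda=\Theta(N/(kL))$ packets of each kind. Pad to exactly $\lambda$ with empty packets, and number the packets of each kind $1,\dots,\lambda$. The empty packets belong to one extra empty group, which has registers in all the rows in use.

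A *horizontal team* consists of the $s$ tail packets with a given number on a horizontal line of the grid. A *vertical team* consists of the $s$ head packets with a given number on a vertical line. A horizontal and a vertical team have exactly one station in common.

*Messengers.* For each team, guess a multiset of $s$ words and create $s$ items of $A$, called *messengers*, labelled by these words. There are only $s$ different words, so a team has at most $4^s$ choices. In total there are $2\lambda L=\Theta(N/k)$ messengers and $2^{O(N/k)}$ guesses.

A messenger may occupy column $\sigma$ in the station row of a packet of its team, provided that its label is the word of that packet at $\sigma$. Guesses that produce an empty list are discarded. Two messengers are near exactly when they occupy the same row. We add three kinds of penalties.

1. Each packet, with station row $\rho$, designates the registers of its group in rows $\rho\pm1$. A messenger pays 2 minus the number of registers near it that are designated by packets of its team. Only the two designated registers next to its own row can be near it, so this is nonnegative. When the ties hold, it vanishes exactly when the messenger has the same column as these registers.
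2. Two messengers of the same team pay 1 if they are near.
3. Let an edge $e$ have place $a$ in its tail packet and place $b$ in its head packet. Take messengers $u$ and $v$ from the teams of these two packets. If letter $a$ of the label of $u$ equals letter $b$ of the label of $v$, they pay 1 if they are near.

Suppose that the cost is zero. By penalty 2, each team has one messenger at each of its stations. By penalty 1, this messenger carries the word determined by the colouring of the packet's group. By penalty 3, no edge is monochromatic.

Conversely, given a 3-colouring of $G$, choose a column encoding it for each group. Guess the resulting multisets of words, and place the items accordingly. Only penalty 3 needs checking. The messengers concerned can be near only at the common station of their teams, which is the station of $e$. There the two letters are the colours of the ends of $e$, and these differ.

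It remains to choose groups and stations so that the bound on $\lambda$ holds and $O(N/k)$ registers and ties suffice.

*(a)* Put $k=\lfloor\frac14\log_3\log N\rfloor$ and $g=kL$. Then $L\le\sqrt{\log N}$ and $C=N^{o(1)}$. Take any $\lceil N/g\rceil$ groups of size at most $g$.

Assign the edges greedily so that each group meets at most $8k$ edges at any station. A group meets at most $4kL$ edges in all. So when an edge is being assigned, each of its groups excludes fewer than $L/2$ stations, and a station is available. We may thus take $\lambda=8\lceil N/g\rceil$.

Give each group registers in all the rows in use, tied consecutively. Their total number is $O(LN/g)=O(N/k)$.

*(b)* Put $k=\big\lfloor\sqrt{\tfrac12\log_3N}\big\rfloor$ and $g=k^2$. Then $L=N^{o(1)}$ and $C\le\sqrt N$. Distribute the edges evenly, $O(N/L)$ to each station.

The *type* of a vertex is the set of stations of its edges. There are at most $(L+1)^4$ types. Split the vertices of each type into groups of size $g$, with at most one smaller group. This gives $O(N/k^2)$ groups. The edges of a given station meet $O(N/(Lk^2)+L^4)$ groups, so the station has $O(N/(kL))$ packets.

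A group needs registers in at most eight prescribed rows. By binary expansion, each of these is reached from row 1 in $O(\log L)=O(k)$ steps $\rho\mapsto\rho+1$ and $\rho\mapsto2\rho$. Put registers and ties along these routes. Their total number is $O(N/k)$.

In both cases $M=o(N/k)$, which completes the proof. □

**Theorem 2.** *The problem $\pi_2$ can be solved in time $(\log n)^n\,2^{O(n)}$. Under ETH there is $c>0$ such that it cannot be solved in time $2^{cn\log\log n}$, even when the values of $d$ are polynomially bounded in $n$.*

*Proof.* Lemmas 5 and 6(a) reduce 3-colourability to $2^{o(N)}$ instances with $\Theta(N/\log\log N)$ objects. The lower bound follows from Fact A.

For the algorithm, try all pairs $a\le b$ of values of $d$, and give each pair $e$ the weight $|d(e)-a|-|d(e)-b|$. By Fact B, we must find a unit interval graph on $X$ of least total weight.

Represent such a graph by real points with distinct fractional parts, adjacent when their distance is less than 1. The integer parts divide $X$ into a sequence of *layers*, some possibly empty. The fractional parts give a linear order $\prec$. The edges are the pairs inside a layer, and the pairs $uv$ such that $v$ is in the layer following that of $u$ and $v\prec u$. Conversely, every sequence of layers and every order $\prec$ arise from such a representation.

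Call a layer *small* if it has at most $n/\log n$ objects, and *large* otherwise. There are fewer than $\log n$ large layers. A *state* consists of the set $V$ of objects used so far, a small last layer $R_0\subseteq V$, and an order on $R_0$. Since $n^{n/\log n}=2^n$, there are $2^{O(n)}$ states.

A *transition* appends disjoint layers $R_1,\dots,R_t\subseteq X\setminus V$, of which $R_t$ is small and the others are large, and specifies an order on $R_t$. A state has at most $(\log n+2)^n2^{O(n)}$ transitions. The cost of a transition is the least weight of the new edges, over all orders of $R_0\cup\dots\cup R_t$ that extend the orders on $R_0$ and $R_t$.

Once the layers are fixed, the contribution of a pair depends only on which of its objects comes first. So the cost of appending an object to an initial segment of the order depends only on the set of objects in that segment. The same is true of whether the two prescribed orders permit it. Dynamic programming over subsets [10] therefore evaluates a transition in time $2^{O(n)}$.

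Two linear orders that agree on their common elements have a common extension. Hence the orders chosen along a sequence of transitions combine into one order $\prec$. Conversely, every representation can be cut at its small layers. The optimum is thus the length of a shortest path from $(V,R_0)=(\emptyset,\emptyset)$ to $(X,\emptyset)$. Apart from loops of cost zero the state graph is acyclic, so this path is found within the stated time. □

**Theorem 3.** *Under ETH, for every fixed $i\ge3$ there is $c>0$ such that $\pi_i$ cannot be solved in time $2^{cn\sqrt{\log n}}$, even when the values of $d$ are polynomially bounded in $n$.*

*Proof.* Lemmas 5 and 6(b) reduce 3-colourability to $2^{o(N)}$ instances with $\Theta(N/\sqrt{\log N})$ objects. Apply Fact A. □

## IV. CONCLUDING REMARKS

In [14, Lemma 2], height $i$ is reduced to height $i+1$ by adding one object. Theorems 2 and 3 show that, under ETH, the step from two to three has no comparable converse. No polynomial transformation from $\pi_3$ to $\pi_2$ keeps the number of objects linear.

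The algorithm of Theorem 2 finds a unit interval graph of least weight for arbitrary signed weights on the pairs, and $\pi_2$ reduces to that problem on the same objects. Under ETH, weighted editing to a unit interval graph therefore also has complexity $2^{\Theta(n\log\log n)}$.

Two questions remain open. First, for fixed $i\ge3$ our bounds do not match: the exponent lies between $n\sqrt{\log n}$ and $n\log n$. Second, Lemma 5 uses values of $d$ that lie strictly between the fitted levels. We do not know whether the case $d(e)\in\{1,2\}$, which is unweighted unit interval editing, can be solved in time $2^{O(n)}$.
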